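# How Many Gradients Does Distributed Associative Memory Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed associative memory, each of $N$ agents learns online a memory for its own weighted mixture of the agents' retrieval losses. Existing protocols for general weights differentiate every loss once for each interested agent. We study the minimax regret when each loss may be differentiated only $q$ times. For weight matrices of rank $r$ and arbitrarily many agents, the optimal regret per agent with one gradient is of order $T^{(r+1)/(r+3)}$, even for smooth losses. With smooth losses, a second gradient lowers the exponent to $\max\{1/2,(r-1)/(r+1)\}$. The network diameter enters additively. For every fixed weight matrix and long horizons, a convex program gives the cost of the gradient budget up to absolute constants.

## 1. Introduction

An *associative memory* (AM) is a parametrized map from keys to values, and several attention layers can be read as fitting such a map by online gradient steps [3]. Wang, Zecchin and Simeone [1, 2] placed $N$ such memories on a network. In their *distributed associative memory* (DAM), a row-stochastic matrix $W$ specifies how much each agent cares about each data stream.

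Their protocol, DAM-TOGD, has regret $O(\sqrt T)$ for every $W$. It sends each memory to all relevant agents, which evaluate their gradients there, so one loss may be differentiated $N$ times. The consensus method of [4] differentiates each loss once, but it learns a single common memory. We ask how many gradient evaluations personalization actually requires.

The closest work we know concerns losses that do not change over time. Deng, Kuzborskij and Mahdavi [5] learn the minimizers of many mixtures of smooth, strongly convex risks. Dong, Grigas and Gupta [6] share gradients along a regular solution path. Giesen et al. [7] show that $O(\varepsilon^{-1/2})$ solutions approximate a concavely parameterized one-parameter family. These results need either a regular path or solutions placed with knowledge of the objective. Neither is available against adversarial losses.

Our contributions are as follows.

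- We prove that, for weight matrices of rank at most $r$ and graphs of diameter at most $\Delta$, the minimax regret per agent with $q$ evaluations per loss has order
$$\sqrt{\Delta T}+\min\Big\{\sqrt{NT/q},\;T(qT)^{-2/(r+3)}\Big\}.$$
The protocol rests on a random clustering of the rows of $W$ whose centroids are nearly unbiased. A variant protects every individual agent at an extra factor $\sqrt{\log N}$ (Secs. 4 and 5).
- We show that smoothness does not help when $q=1$. When $q\ge2$ and $N$ is large, it replaces $r+3$ by $r+1$. This is tight, except for one logarithm at $r=3$ (Secs. 4.3 and 5).
- For every $W$, we identify a quantity $\Phi(W)$ such that the budget costs order $\Phi(W)\sqrt{T/q}$ over long horizons (Secs. 3 and 5).

## 2. Problem Setting

We use the model of [1]. There are $N\ge2$ agents on a connected graph $\mathcal G$ of diameter at most $\Delta$. In round $t$, agent $n$ selects a memory $X_{n,t}\in\mathcal X$, and each agent $m$ then receives a loss $f_{m,t}$. For $w\in\mathbb R^N$, write $F_t^w$ for the combination of $f_{1,t},\dots,f_{N,t}$ with coefficient vector $w$. With $w_n$ denoting row $n$ of $W$, the regrets are
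$$\mathrm{Reg}_n(T)=\sum_{t=1}^T\big(F_t^{w_n}(X_{n,t})-F_t^{w_n}(U_n^*)\big),\qquad \mathrm{Reg}(T)=\sum_n\mathrm{Reg}_n(T),$$
where $U_n^*$ minimizes $\sum_tF_t^{w_n}$ over $\mathcal X$.

We normalize as follows: *(i)* the losses are convex on the ambient Euclidean space; *(ii)* $\mathcal X$ is closed and convex, with diameter at most $1$; and *(iii)* on $\mathcal X$, both $\|\nabla f_{m,t}\|\le1$ and $|f_{m,t}|\le1$. Here $\nabla$ denotes the subgradient of least norm. The bound on values holds after subtracting constants, and only the protocol of Theorem 2(ii) reads values.

A loss is *smooth* if its gradient is $1$-Lipschitz on the ambient space. With bounded data, all attention losses in [1, Table 1] are smooth after scaling.

A protocol has *budget* $q$ if agent $m$ queries each $f_{m,t}$ at most $q$ times. A query returns the value and gradient at a chosen point of $\mathcal X$. The losses are arbitrary but fixed in advance. The agents know $W$ and $T$ and share a random seed. Messages are unrestricted and cross one edge per round, so answers obtained in round $t$ can be known everywhere by the end of round $t+\Delta$.

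Define
$$\mathcal R(W,\mathcal G)=\sup_{\mathcal X}\ \inf_{\text{budget }q}\ \sup_{\text{losses}}\ \mathbb E\,\mathrm{Reg}(T)/N,$$
where $\mathcal X$ may have any finite dimension. For $r\ge2$, let $\mathcal R_r$ be its supremum over all $W$ of rank at most $r$ and all $\mathcal G$ of diameter at most $\Delta$. Let $\mathcal R_r^{\rm sm}$ be the same quantity for smooth losses. Throughout, $d=r-1$. Constants hidden by $\lesssim$ depend only on $r$, and they are absolute in Theorems 1 and 4.

## 3. Preliminaries

This section describes what direct subsampling of the gradient requests achieves.

### 3.1. Delayed and Noisy Gradients

We use the following form of the analysis of online gradient descent (OGD) [8]. Delay and variance add, as they do in smooth stochastic optimization [9].

**Lemma 1.** *Let $\|g_t\|\le1$, and let $\hat g_t$ be unbiased for $g_t$ given $g_t$ and the past. Put $\sigma_t^2=\mathbb E\|\hat g_t-g_t\|^2$, and $\hat g_t=0$ for $t\le0$. On a closed convex set of diameter at most $1$, the projected iterates $x_{t+1}=\Pi[x_t-\eta\hat g_{t-\Delta}]$ satisfy, for every fixed $u$ in the set,*
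$$\mathbb E\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac1{2\eta}+\eta\Big(2\Delta T+\sum_{t=1}^T\sigma_t^2\Big).$$

*Proof.* See Appendix A.

### 3.2. Sampled Requests

Let $u_1,\dots,u_K$ be the distinct rows of $W$, and let $\theta_j$ be the fraction of agents with row $u_j$. Call $p=(p_{jm})$ *admissible* if it is nonnegative, has the same support as $(u_{jm})$, and each of its nonzero columns sums to one. Sums and extrema over $(j,m)$ are restricted to this support. Define
$$v_j(p)=\sum_m\frac{u_{jm}^2}{p_{jm}},\qquad \Phi(W)=\min_{p\ \text{admissible}}\ \sum_j\theta_j\sqrt{v_j(p)}.$$

**Theorem 1.** *For every $W$ and $\mathcal G$, we have $\mathcal R(W,\mathcal G)\lesssim\sqrt{\Delta T}+\Phi(W)\sqrt{T/q}$.*

*Proof.* Agents with equal rows share a memory. Each agent $m$ independently draws $q$ row indices from $(p_{jm})_j$ and evaluates its gradient at the corresponding memories. Weighting each answer by $u_{jm}/(qp_{jm})$ gives an unbiased gradient for row $j$, with variance at most $v_j(p)/q$. Apply Lemma 1 with the best learning rate for each row. ∎

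This is importance sampling, similar in spirit to the model shuffling of [10]. Uniform sampling shows that $\Phi(W)\le\sqrt N$. If $W$ is doubly stochastic, then $p_{jm}=N\theta_ju_{jm}$ gives $\Phi(W)\le1$, so one gradient already suffices. Popular streams are the obstacle. If $w_n=(e_n+e_1)/2$ for all $n$, then $\Phi(W)\ge\sqrt N/2$.

For rank $r$, one can remove the dependence on $N$ by rounding the rows to $K$ representatives. This adds regret of order $TK^{-1/d}$, and for $q=1$ it yields the rate $T^{r/(r+1)}$. The next section squares the rounding error.

## 4. Proposed Method

### 4.1. Protocol

Given a positive probability vector $\mu$ on the agents and a cluster $C$ of agents, write $\mu_C=\sum_{n\in C}\mu_n$ and $w_C=\sum_{n\in C}\mu_nw_n/\mu_C$.

**Lemma 2.** *Let $W$ have rank at most $d+1$, and let $\gamma_0,\dots,\gamma_J\ge0$ have sum at most $1$. There are random, successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of the agents, with $|\mathcal P_\ell|\le2^{\ell d}$, such that*
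$$\sum_n\mu_n\Big\|\sum_{\ell=0}^J\gamma_\ell4^\ell\big(w_n-\mathbb E\,w_{C_\ell(n)}\big)\Big\|_1\le6d^2,$$
*where $C_\ell(n)$ is the cluster of $\mathcal P_\ell$ that contains $n$.*

*Proof.* See Appendix B, which gives an explicit construction.

Taking $\gamma_J=1$ gives a random partition into at most $K=2^{Jd}$ clusters with
$$\sum_n\mu_nb_n\le6d^2K^{-2/d},\qquad b_n=\|w_n-\mathbb E\,w_{C(n)}\|_1.\tag{1}$$
A typical row may lie at distance $K^{-1/d}$ from its centroid, but the average bias is only of order $K^{-2/d}$. The exponent $2/d$ is classical in the approximation of a given convex body [11], and our proof uses the related parametrization of Minty [12]. What matters here is that the partition does not depend on the losses.

Our protocol, *DAM via random-cluster OGD* (DAM-ROGD), keeps an auxiliary memory $Z_{n,t}\in\mathcal X$ for each agent. Put $\lambda=\max\{1,K/q\}$.

**Algorithm 1: DAM-ROGD (round $t$, agent weights $\mu_t$).**

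1. Draw a fresh partition satisfying (1) for $\mu_t$. Pad it to $K$ clusters with empty ones.
2. Every agent $n$ in cluster $C$ uses the memory $X_{n,t}=Y_C$, the $\mu_t$-weighted average of $(Z_{k,t})_{k\in C}$.
3. Select $\min\{q,K\}$ clusters uniformly without replacement. Every agent $m$ queries $f_{m,t}$ at $Y_C$ for each selected nonempty $C$, and broadcasts the answers.
4. For $n\in C$, set $\hat G_{n,t}=\lambda\nabla F_t^{w_C}(Y_C)$ if $C$ was selected, and $\hat G_{n,t}=0$ otherwise.
5. Update $Z_{n,t+1}=\Pi_{\mathcal X}[Z_{n,t}-\eta\hat G_{n,t-\Delta}]$.

Here $\nabla F_t^w$ denotes the corresponding combination of the agents' gradients. The updates use only the seed and answers that have reached everyone, so each agent can track all variables.

### 4.2. Regret Analysis

**Theorem 2.** *Let $W$ have rank at most $d+1$, and let $\eta=(2T(2\Delta+\lambda))^{-1/2}$.*

*(i) With uniform $\mu_t$, DAM-ROGD satisfies*
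$$\mathbb E\,\mathrm{Reg}(T)/N\le\sqrt{2T(2\Delta+\lambda)}+6d^2\,TK^{-2/d}.$$

*(ii) With $\mu_t$ given by the exponential weights of Appendix C, it satisfies*
$$\max_n\mathbb E\,\mathrm{Reg}_n(T)\lesssim\sqrt{T(\Delta+\lambda)\log N}+TK^{-2/d}.$$

*Proof.* See Appendix C.

Choosing $K\asymp(qT)^{d/(d+4)}$, or using Theorem 1 when it is better, gives the following bound.

**Corollary 1.** $\ \mathcal R_r\lesssim\sqrt{\Delta T}+\min\{\sqrt{NT/q},\ T(qT)^{-2/(r+3)}\}$.

By Theorem 2(ii), the improved exponent does not depend on some agents' negative regret offsetting the regret of others.

### 4.3. A Second Gradient

Two queries to one loss measure a difference of gradients. For smooth losses, this permits a multilevel estimator in the sense of Giles [13].

Draw the partitions of Lemma 2 once, with uniform $\mu$. View their clusters as the nodes of a tree, and write $C^-$ for the parent of $C$. Each node holds $Z_C\in\mathcal X$ and $\beta_C\in[0,1]$, and defines
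$$Y_C=\beta_CZ_C+(1-\beta_C)Y_{C^-},$$
with $Y=Z$ at the root. Every agent uses the memory $Y_C$ of its leaf.

A *probe* picks a level $\ell$ with probability $\pi_\ell$, and then one of $2^{\ell d}$ possibly empty clusters uniformly. A given level-$\ell$ cluster $A$ is thus picked with probability $p_\ell=\pi_\ell2^{-\ell d}$. All agents query their losses at $Y_A$ and $Y_{A^-}$. Each node $C$ in the subtree rooted at $A$ receives
$$p_\ell^{-1}\big(\nabla F_t^{w_C}(Y_A)-\nabla F_t^{w_C}(Y_{A^-})\big),\tag{2}$$
and all other nodes receive zero. The second gradient is omitted if $A$ is the root.

Let $\hat G_C$ be the average over $\lfloor q/2\rfloor$ independent probes. By telescoping, it is unbiased for $G_C=\nabla F_t^{w_C}(Y_C)$. The variables $Z_C$ and $\beta_C$ follow Lemma 1, with round-$t$ estimates $\hat G_C$ and $\langle\hat G_C,Z_C-Y_{C^-}\rangle$, respectively.

**Theorem 3.** *For $q\ge2$, with the parameters of Appendix D, this protocol gives*
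$$\mathcal R_r^{\rm sm}\lesssim\sqrt{\Delta T}+\begin{cases}T(qT)^{-2/(r+1)},&r\ne3,\\ \sqrt{T/q}\,\log(2qT),&r=3.\end{cases}$$

*Proof.* See Appendix D.

The differences in (2) need not be small. The proof shows that if they are large on average, the leaves have gained so much over their ancestors that the network regret is negative.

## 5. Lower Bounds

The budget term of Theorem 1 is necessary for every weight matrix once the horizon is long.

**Theorem 4.** *For every $W$ there is $T_0(W)$ such that, for all $\mathcal G$ and all $qT\ge T_0(W)$,*
$$\mathcal R(W,\mathcal G)\gtrsim\sqrt T+\Phi(W)\sqrt{T/q}.$$

The next result holds at every horizon.

**Theorem 5.** *Let $2\le r\le N$ and $1\le\Delta\le\min\{T,N-1\}$.*

*(i) $\mathcal R_r\gtrsim\sqrt{\Delta T}+\min\{\sqrt{NT/q},\ T(qT)^{-2/(r+3)}\}$.*

*(ii) If $q=1$, the same bound holds for $\mathcal R_r^{\rm sm}$.*

*(iii) If $N\ge(qT)^{(r-1)/(r+1)}$, then $\mathcal R_r^{\rm sm}\gtrsim\sqrt{\Delta T}+T(qT)^{-2/(r+1)}$.*

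*Proofs.* See Appendices E and F.

For bounded $\Delta$ and many agents, the regret per agent is therefore as follows.

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| Rounding the rows, $q=1$ (upper bound) | $T^{2/3}$ | $T^{3/4}$ | $T^{4/5}$ |
| Optimal, $q=1$, smooth or not | $T^{3/5}$ | $T^{2/3}$ | $T^{5/7}$ |
| Optimal, $q=2$, smooth | $T^{1/2}$ | $T^{1/2}$ up to $\log T$ | $T^{3/5}$ |

For general convex losses and bounded $\Delta$, a budget of order $\min\{N,T^{(r-1)/4}\}$ is necessary and sufficient for the full-information rate $\sqrt T$. For smooth losses and rank two, the least sufficient budget is exactly two. This resembles the benefit of two-point feedback in bandit optimization [14], although here every query already returns a full gradient.

## 6. Conclusion

We have determined how a budget on gradient evaluations affects the regret of DAM, both for each weight matrix over long horizons and in the worst case over matrices of a given rank.

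Only evaluations are charged, and not communication or storage. The hard instances for the budget terms are general convex or smooth functions in a dimension that grows with $T$. They do not rule out better rates for a specific quadratic attention loss. The logarithm at $r=3$ and an individual-regret version of Theorem 3 remain open.

## Appendix A. Proof of Lemma 1

The shifted sequence $\tilde x_t=x_{t+\Delta}$ is undelayed OGD on the vectors $\hat g_t$, and $\tilde x_t$ depends only on rounds before $t$. The standard OGD inequality [8] is
$$\sum_t\langle\hat g_t,\tilde x_t-u\rangle\le\frac{\|\tilde x_1-u\|^2}{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2.\tag{A-1}$$
Taking expectations gives $\mathbb E\sum_t\langle g_t,\tilde x_t-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_t(1+\sigma_t^2)$.

Fix $s=t-\Delta$ and put $\delta_k^2=\mathbb E\|\tilde x_{s+k}-\tilde x_s\|^2$. The projection is nonexpansive and the noise is conditionally centered, so
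$$\delta_{k+1}^2\le(\delta_k+\eta)^2+\eta^2\sigma_{s+k}^2,$$
where $\sigma_i=0$ for $i\le0$. By induction, $\delta_k\le\eta k+\eta(\sum_{i<k}\sigma_{s+i}^2)^{1/2}$. Since $x_t=\tilde x_s$,
$$\mathbb E\langle g_t,x_t-\tilde x_t\rangle\le\delta_\Delta\le\eta\Big(\frac{3\Delta}2+\frac1{2\Delta}\sum_{i=t-\Delta}^{t-1}\sigma_i^2\Big).$$
Sum over $t$, add the first bound, and use $\Delta\ge1$. ∎

## Appendix B. Proof of Lemma 2

The rows sum to one, so the vectors $a_n=w_n-w_1$ span a space of dimension at most $d$. By John's theorem, this space has a Euclidean norm $|\cdot|$ with $\|a\|_1\le|a|\le\sqrt d\,\|a\|_1$. Identify it isometrically with a subspace of $\mathbb R^d$. Then $|a_n-a_k|\le2\sqrt d$ for all $n,k$.

Take any vectors $s=(s_n)$ in the unit ball of $\mathbb R^d$. The points $a_n+s_n$ lie in $[-3\sqrt d,3\sqrt d]^d$. Let $\mathcal P_\ell(s)$ group the agents according to which of the $2^{\ell d}$ dyadic subcubes contains $a_n+s_n$. These partitions are nested. For $n,k$ in the same level-$\ell$ cluster $C$,
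$$4\langle s_n-s_k,a_n-a_k\rangle\le|(a_n+s_n)-(a_k+s_k)|^2\le36d^24^{-\ell}.$$
With $a_C=w_C-w_1$, it follows that
$$\sum_{n\in C}\mu_n\langle s_n,a_n-a_C\rangle=\frac1{2\mu_C}\sum_{n,k\in C}\mu_n\mu_k\langle s_n-s_k,a_n-a_k\rangle\le\frac92d^24^{-\ell}\mu_C.$$
Hence the errors $\zeta_n(s)=\sum_\ell\gamma_\ell4^\ell(a_n-a_{C_\ell(n)})$ satisfy
$$\sum_n\mu_n\langle s_n,\zeta_n(s)\rangle\le\tfrac92d^2\quad\text{for every }s.\tag{B-1}$$

We now feed the errors back into $s$. Let $I=4d\cdot16^J$, so that $|\zeta_n|^2\le I$. Start from $s^1=0$, and let $s_n^{i+1}$ be the projection of $s_n^i+\zeta_n(s^i)/I$ onto the unit ball. Applying (A-1) with the best comparator in that ball gives
$$\Big|\frac1I\sum_{i=1}^I\zeta_n(s^i)\Big|\le\frac1I\sum_{i=1}^I\langle s_n^i,\zeta_n(s^i)\rangle+1.$$
By (B-1), the $\mu$-average of the right side is at most $\frac92d^2+1\le6d^2$. The partitions $\mathcal P_\ell(s^i)$, with $i$ uniform on $\{1,\dots,I\}$, therefore have the required property. ∎

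## Appendix C. Proof of Theorem 2

Let $C$ be the cluster of agent $n$ in round $t$, let $b_{n,t}$ be its bias in (1), and put $G_{n,t}=\nabla F_t^{w_C}(Y_C)$. Define
$$\rho_{n,t}=F_t^{w_n-w_C}(Y_C)+\langle G_{n,t},Y_C-Z_{n,t}\rangle+b_{n,t}.$$
Then $|\rho_{n,t}|\le5$. The first two terms have zero $\mu_t$-weighted sum over each cluster, because $w_C$ and $Y_C$ are weighted averages. Thus (1) gives
$$\langle\mu_t,\rho_t\rangle\le6d^2K^{-2/d}.\tag{C-1}$$

Convexity of $F_t^{w_C}$ gives
$$F_t^{w_n}(Y_C)-F_t^{w_n}(U_n^*)\le\rho_{n,t}+\langle G_{n,t},Z_{n,t}-U_n^*\rangle+\big[F_t^{w_C-w_n}(U_n^*)-b_{n,t}\big].$$
The bracket has nonpositive mean over the fresh partition, since $|f_{m,t}|\le1$. The estimate $\hat G_{n,t}$ is unbiased with variance at most $\lambda$. Lemma 1 yields
$$\mathbb E\,\mathrm{Reg}_n(T)\le\mathbb E\sum_t\rho_{n,t}+\sqrt{2T(2\Delta+\lambda)}.\tag{C-2}$$
For uniform $\mu_t$, averaging (C-2) and using (C-1) proves (i).

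For (ii), we run exponential weights over the agents, as is done over objectives in [15]. We may assume $\lambda\log N\le T$, since otherwise the claim follows from $\mathrm{Reg}_n(T)\le T$. Let $\hat\rho_{n,t}=\lambda\rho_{n,t}$ if the cluster of $n$ is selected, and $\hat\rho_{n,t}=0$ otherwise. This is computable from the answers. Starting from uniform weights, set
$$\mu_{n,t+1}\propto\mu_{n,t}\exp(\eta'\hat\rho_{n,t-\Delta}),\qquad\eta'=\frac15\sqrt{\frac{\log N}{T(\Delta+\lambda)}},$$
with $\hat\rho_t=0$ for $t\le0$. Then $\eta'|\hat\rho_{n,t}|\le1$. The undelayed weights $\tilde\mu_t=\mu_{t+\Delta}$ therefore satisfy the standard inequality
$$\sum_t\big(\hat\rho_{n,t}-\langle\tilde\mu_t,\hat\rho_t\rangle\big)\le\frac{\log N}{\eta'}+\eta'\sum_{t,k}\tilde\mu_{k,t}\hat\rho_{k,t}^2.$$
They also satisfy
$$\|\tilde\mu_{t+1}-\tilde\mu_t\|_1\le2\sum_k\tilde\mu_{k,t}|e^{\eta'\hat\rho_{k,t}}-1|\le4\eta'\sum_k\tilde\mu_{k,t}|\hat\rho_{k,t}|.$$
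Given the past and the partition, $|\hat\rho_{k,t}|$ has mean at most $5$ and second moment at most $25\lambda$. Hence $\mathbb E\|\tilde\mu_t-\mu_t\|_1\le20\eta'\Delta$, and
$$\mathbb E\sum_t\big(\rho_{n,t}-\langle\mu_t,\rho_t\rangle\big)\le\frac{\log N}{\eta'}+\eta'T(25\lambda+100\Delta).$$
Together with (C-1) and (C-2), this proves (ii). ∎

## Appendix D. Proof of Theorem 3

Put $k=\lfloor q/2\rfloor$, $S=\sum_{\ell=0}^J2^{\ell(d-2)/2}$ and $\pi_\ell=2^{\ell(d-2)/2}/S$. Then $1/p_\ell=S^2\pi_\ell4^\ell$. Use Lemma 2 with $\gamma_J=1/2$ and $\gamma_{\ell-1}=\pi_\ell/2$ for $1\le\ell\le J$. All nodes use the learning rate
$$\eta=\min\Big\{\frac{k}{20S^24^J},\ \frac1{\sqrt{T(\Delta+S^2/k)}}\Big\}.$$
We suppress time indices, and write $[\,a_C\,]_\ell=\mathbb E\sum_t\sum_{C\in\mathcal P_\ell}\mu_C\,a_C$.

### D.1. Bounding the cost of clustering

The function $V(w)=\min_{U\in\mathcal X}\sum_tF_t^w(U)$ is concave. Therefore
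$$\Gamma_\ell=\frac1N\sum_n\mathbb E\big(V(w_{C_\ell(n)})-V(w_n)\big)\ge0.$$
Since $V(w)-V(w_n)\le\sum_tF_t^{w-w_n}(U_n^*)$, Lemma 2 gives $\sum_\ell\gamma_\ell4^\ell\Gamma_\ell\le6d^2T$. In particular,
$$\Gamma_J\lesssim T4^{-J},\qquad\sum_{\ell=1}^J\pi_\ell4^\ell\Gamma_{\ell-1}\lesssim T.\tag{D-1}$$

### D.2. Bounding the variance

For a probability vector $w$ and a non-root node $A$, define
$$B_A(w)=F_t^w(Y_{A^-})-F_t^w(Y_A)-\langle\nabla F_t^w(Y_A),Y_{A^-}-Y_A\rangle.$$
Since $F_t^w$ is convex with a $1$-Lipschitz gradient, [16, Theorem 2.1.5] gives
$$\|\nabla F_t^w(Y_A)-\nabla F_t^w(Y_{A^-})\|^2\le2B_A(w).$$
Moreover, $B_A$ is linear in $w$. Summing $\mu_CB_A(w_C)$ over the descendants $C$ of $A$ at any one level thus gives $\mu_AB_A(w_A)$.

Put $D_\ell=[B_C(w_C)]_\ell\ge0$. By (2), at every level $i$,
$$\big[\|\hat G_C-G_C\|^2\big]_i\le v:=\frac1k\Big(\frac T{p_0}+2\sum_{\ell=1}^J\frac{D_\ell}{p_\ell}\Big).\tag{D-2}$$

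### D.3. Regret bound

Let $R=\frac1{2\eta}+\eta(2\Delta T+v)$, which is finite. Condition on the partitions. Apply Lemma 1 to $\beta_C$ with comparators $0$ and $1$, and to $Z_C$ with a minimizer $U_C$ of $\sum_tF_t^{w_C}$. Averaging gives
$$[\langle G_C,Y_C-Y_{C^-}\rangle]_\ell\le R\quad(\ell\ge1),\qquad[\langle G_C,Y_C-U_C\rangle]_\ell\le2R\quad(\ell\ge0).$$

Let $E_\ell=[F_t^{w_C}(Y_C)]_\ell-\frac1N\sum_nV(w_n)$, so that $E_J=\mathbb E\,\mathrm{Reg}(T)/N$. By linearity in $w$, we have $[F_t^{w_C}(Y_{C^-})]_\ell=[F_t^{w_C}(Y_C)]_{\ell-1}$. The two inequalities therefore imply, respectively,
$$D_\ell\le E_{\ell-1}-E_\ell+R,\qquad E_\ell\le\Gamma_\ell+2R.\tag{D-3}$$

If $E_J<0$, there is nothing to prove. Otherwise, summing the first inequality over the levels $\ell,\dots,J$ gives
$$D_\ell\le\Gamma_{\ell-1}+(J-\ell+3)R.$$
Insert this into (D-2). Using (D-1) and $\sum_{\ell\le J}4^\ell(J-\ell+3)\le5\cdot4^J$, we obtain
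$$v\le\frac{S^2}k\big(O(T)+10\cdot4^JR\big).$$
By the choice of $\eta$, the last term contributes at most $R/2$ to $R$. Hence
$$R\lesssim\sqrt{\Delta T}+S\sqrt{T/q}+S^24^J/q.$$
The middle term is the geometric mean of $S^24^J/q$ and $T4^{-J}$. By (D-1) and (D-3),
$$E_J\lesssim\sqrt{\Delta T}+S^24^J/q+T4^{-J}.$$

The theorem follows from these choices of $J$.

- If $d=1$, then $S\lesssim1$. Take $4^J\asymp\sqrt{qT}$.
- If $d=2$, then $S=J+1$. Take $4^J\asymp\sqrt{qT}/\log(2qT)$.
- If $d\ge3$, then $S^24^J\lesssim2^{Jd}$. Take $2^J\asymp(qT)^{1/(d+2)}$. ∎

## Appendix E. Proof of Theorem 4

It suffices to bound the expected regret under a distribution on loss sequences. Giving all agents the same loss $\pm x$ on $[-1/2,1/2]$, with a fresh fair sign in each round, forces regret $\gtrsim\sqrt T$. For the budget term, we let all answers be shared instantly.

Suppose that the distinct rows $u_j$ have mutual Euclidean distances at least $h\in(0,1]$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/4$ and to $0$ for $\|y\|\ge1/3$. The functions $\chi_j(y)=\chi((y-u_j)/h)$ have disjoint closed supports. Their gradients are $O(h^{-1})$ and their Hessians are $O(h^{-2})$ in operator norm, in every dimension.

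Let $Q_m(y)=\|y-e_m\|^2$, so that
$$\sum_mu_{jm}\big(Q_m(y)-Q_m(u_j)\big)=\|y-u_j\|^2.$$
Fix an absolute constant $c_0\le1/16$ with $c_0h^2\|\nabla^2\chi_j\|\le1$. Our instances have domain $\{(y,z):\|y\|\le1,\|z\|\le1\}$. They meet the normalization of Sec. 2 after rescaling by constants.

**Lemma 3.** *Let $p$ be admissible, and put*
$$\alpha_{jm}=\frac{u_{jm}}{2p_{jm}\sqrt{qT\,v_j(p)}},\qquad\nu_m=\min_j\frac{\theta_ju_{jm}^2}{p_{jm}^2\sqrt{v_j(p)}},$$
*with $\nu_m=0$ for zero columns. If $2qTp_{jm}\ge1$ and $\alpha_{jm}\le c_0h^2$ on the support, then $\mathcal R(W,\mathcal G)\gtrsim\sqrt{T/q}\sum_m\nu_m$.*

*Proof.* Let $M_{jm}=\lceil2qTp_{jm}\rceil\le4qTp_{jm}$. Give $z$ the coordinates $z_{jmi}$ for $i\le M_{jm}$, and draw independent fair signs $\sigma_{jmi}$. For each $(m,t)$, draw independent uniform indices $i_j\le M_{jm}$ and set
$$f_{m,t}(y,z)=Q_m(y)+\max_j\big|z_{jmi_j}-\alpha_{jm}\sigma_{jmi_j}\chi_j(y)\big|.$$
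For zero columns, set $f_{m,t}=0$. By the choice of $c_0$, each loss is a maximum of convex functions. Its values and subgradients on the domain are $O(1)$.

The comparator for row $j$ has $y=u_j$ and $z_{jmi}=\alpha_{jm}\sigma_{jmi}$, with the coordinates belonging to other rows set to zero. It is feasible because $\sum_mM_{jm}\alpha_{jm}^2\le1$, and every maximum vanishes there. In one round, an agent with row $j$ that uses $(y,z)$ has excess loss at least
$$\sum_mu_{jm}\alpha_{jm}\mathbf 1\{\sigma_{jmi_j}z_{jmi_j}\le0\}.$$
Indeed, if $\|y-u_j\|\le h/4$, then $\chi_j(y)=1$. Otherwise the quadratic part alone costs $h^2/16\ge\max_m\alpha_{jm}$.

Reveal the indices of each round after its memories are chosen. Near any query point, the loss depends on at most one sign, which we also reveal. Given all this information, the unrevealed signs remain fair.

Suppose that $k_{jm}\le M_{jm}$ signs of the pair $(j,m)$ have been revealed before round $t$. The budget implies $\sum_jk_{jm}\le qT$. Since the indices of round $t$ are fresh, the conditional expected excess loss per agent is at least
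$$\frac12\sum_{j,m}\theta_ju_{jm}\alpha_{jm}\Big(1-\frac{k_{jm}}{M_{jm}}\Big)\ge\sum_m\frac{\nu_m}{4\sqrt{qT}}\sum_j\Big(p_{jm}-\frac{k_{jm}}{2qT}\Big)\ge\frac{\sum_m\nu_m}{8\sqrt{qT}}.$$
Summing over $t$ proves the lemma. ∎

The objective defining $\Phi(W)$ diverges when any $p_{jm}$ on the support tends to zero, so its minimum is attained at an admissible $p$. The Lagrange conditions there say that the expression defining $\nu_m$ does not depend on $j$. Hence
$$\sum_m\nu_m=\sum_{j,m}p_{jm}\nu_m=\sum_j\theta_j\sqrt{v_j(p)}=\Phi(W).$$
Both hypotheses of Lemma 3 hold once $qT$ is large enough in terms of $W$. This proves Theorem 4. ∎

## Appendix F. Proof of Theorem 5

The supremum ranges over $W$ and $\mathcal G$, so the delay and budget terms may be proved separately.

### F.1. The delay term

We use the blocking argument of [17]. Join agents $1,\dots,\Delta$ in a path, and let agents $\Delta,\dots,N$ form a clique. The diameter is $\Delta$, and at least $N/2$ agents are at distance at least $\lceil\Delta/2\rceil$ from agent $1$. Give these agents the row $e_1$, and give the others $e_2$.

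On $[-1/2,1/2]$, let $f_{1,t}(x)=\pm x$, with independent fair signs on blocks of $\lceil\Delta/2\rceil$ rounds. All other losses vanish. A distant agent cannot learn a sign within its block, so its expected loss is zero. By Khintchine's inequality, its comparator gains $\gtrsim\sqrt{\Delta T}$ in expectation. These losses are smooth, so this covers all three parts.

### F.2. Convex losses

For $1\le K\le N$, choose $K$ probability vectors supported on the first $r$ coordinates, with these entries at least $1/(2r)$ and mutual distances at least $h\asymp K^{-1/d}$. A grid provides them. Assign them to the agents as evenly as possible, so that $\theta_j\ge1/(2K)$. The resulting matrix $W_K$ has rank at most $r$.

Apply Lemma 3 with $p_{jm}=1/K$. Then $v_j(p)\asymp K$, $\alpha_{jm}\le\sqrt{K/(qT)}$, and $\nu_m\gtrsim\sqrt K$ for $m\le r$. The hypotheses hold for
$$K=\min\{N,\lfloor c(qT)^{d/(d+4)}\rfloor\}$$
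with a small constant $c=c(r)$. The resulting bound $\sqrt{KT/q}$ proves (i). If the floor is zero, then $qT\lesssim1$ and the delay term suffices.

### F.3. Smooth losses

Use $W_K$, with $y\in\mathbb R^r$ and $z\in\mathbb R^M$, and set $f_{m,t}=0$ for $m>r$. Let $H(a)=\sqrt{1+a^2}-1$, so that $|H'|\le1$ and $0\le H''\le1$. For independent fair signs $\sigma_{ij}$ and $\varepsilon\le c_0h^2$, define
$$a_i(y,z)=\sqrt M\,z_i-\sum_j\sigma_{ij}\chi_j(y),\qquad\psi_i=\varepsilon H(a_i).$$
The Hessian of $\psi_i$ is
$$\varepsilon H''(a_i)\nabla a_i\nabla a_i^{\top}+\varepsilon H'(a_i)\nabla^2a_i.\tag{F-1}$$
The second term acts only on $y$ and has norm at most $1$. Thus $Q_m+\psi_i$ is convex, with Hessian $O(1+\varepsilon M)$. Its values and gradients on the domain are $O(1+\varepsilon\sqrt M)$.

All $\psi_i$ vanish at the comparator $y=u_j$, $z_i=\sigma_{ij}/\sqrt M$. Since $H(1)>0.4$, the two cases considered in Lemma 3 give
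$$\|y-u_j\|^2+\psi_i(y,z)\ge0.4\,\varepsilon\,\mathbf 1\{\sigma_{ij}z_i\le0\}.\tag{F-2}$$

For (iii), take
$$K=\lfloor(qT)^{d/(d+2)}\rfloor,\qquad M=\lceil2rqT/K\rceil,\qquad\varepsilon=\min\{c_0h^2,1/M\}\asymp(qT)^{-2/(d+2)}.$$
Let $f_{m,t}=Q_m+\psi_{i_t}$ for $m\le r$, with independent uniform indices $i_t$. As before, each query reveals at most one sign. At most $rqT\le KM/2$ signs are ever revealed. By (F-2) and $\theta_j\ge1/(2K)$, the regret per agent is $\gtrsim\varepsilon T$. This proves (iii).

### F.4. Smooth losses with one query

Keep the functions $\psi_i$, now with
$$K=\min\{N,\lfloor T^{d/(d+4)}\rfloor\},\qquad M=\lceil1/h\rceil,\qquad\varepsilon=c\sqrt{K/T}.$$
For small $c=c(r)$, we have $\varepsilon\le c_0h^2$. For $m\le r$, set
$$f_{m,t}=g_m+\xi^0+\langle\xi^y,y\rangle+\frac{\langle\xi^z,z\rangle}{\sqrt M},\qquad g_m=Q_m+\frac1M\sum_i\psi_i.$$
The coordinates of $\xi=(\xi^0,\xi^y,\xi^z)$ are drawn independently for each $(m,t)$, with density $\cos^2(\pi a/2)$ on $[-1,1]$.

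Averaging (F-1) over $i$ shows that the Hessian is $O(1)$, because different $a_i$ involve different coordinates of $z$. Values and gradients on the domain are also $O(1)$. The affine noise is centered and independent of the current memories and the comparators, so it does not affect the expected excess loss.

We apply Assouad's method [18]. Recall that the Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$, and that affinity at least $1-\delta$ implies total variation distance at most $\sqrt{2\delta}$. The square root of our density has a derivative with squared $L^2$ norm $\pi^2/4$. Hence $\xi$ and its shift by a vector $s$ have affinity at least $1-2\|s\|^2$.

The answer at $x=(y,z)$ is an invertible linear function of
$$\xi+\big(g_m(x)-\langle\nabla g_m(x),x\rangle,\ \nabla_yg_m(x),\ \sqrt M\,\nabla_zg_m(x)\big).$$
Since $q=1$, every answer carries fresh noise. Flipping $\sigma_{ij}$ has no effect unless $y\in\operatorname{supp}\chi_j$. In that case it changes $g_m$ by $O(\varepsilon/M)$ and $\nabla_yg_m$ by $O(\varepsilon/(Mh))$. It changes only coordinate $i$ of $\nabla_zg_m$, by $O(\varepsilon/\sqrt M)$. The shift therefore changes by $O(\varepsilon)$, and the two laws of the answer have affinity $1-O(\varepsilon^2)$.

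Count only queries to losses with $m\le r$, of which there are at most $rT$. Let $A_j$ be the event that at most $n_0=4rT/K$ of them fall in $\operatorname{supp}\chi_j$. Then $\frac1K\sum_j\Pr(A_j)\ge3/4$.

Fix the seed and all signs except $\sigma_{ij}$, and write $P_\pm$ for the two laws. Stop the transcript just before its number of queries in $\operatorname{supp}\chi_j$ would exceed $n_0$. Integrating out the answers in reverse order shows that the stopped transcripts have affinity $1-O(n_0\varepsilon^2)$. For small $c$, their total variation distance is at most $1/4$.

Let $(y,z)$ be the memory of any agent in any round. The events $A_j$ and $A_j\cap\{z_i\le0\}$ are determined by the stopped transcript. Therefore
$$P_+(z_i\le0)+P_-(z_i>0)\ge\max\{P_+(A_j),P_-(A_j)\}-\tfrac14.$$
Averaging gives $\Pr(\sigma_{ij}z_i\le0)\ge\frac12(\Pr(A_j)-\frac14)$, and the mean of the right side over $j$ is at least $1/4$. Average (F-2) over $i$ and use $\theta_j\ge1/(2K)$. The regret per agent is then $\gtrsim\varepsilon T\asymp\sqrt{KT}$, which proves (ii). ∎
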